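\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\En}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\Msw}{M_{\mathrm{sw}}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\title{Sharp Worst-Case Rates of the Sinkhorn Algorithm for Schr\"odinger Bridges of Regime-Switching Brownian Motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

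\begin{abstract}
Eichinger, Kazeykina, Ren and Wang proved exponential convergence of the Sinkhorn algorithm for regime-switching Schr\"odinger bridges, assuming compact supports and a Talagrand inequality in each regime. We determine the worst-case order of the rate in the dimension $d$ and the horizon $T\le1$. We consider $m\le d$ regimes with constant irreducible switching rates, constant uniformly elliptic coefficients, drifts and supports of size $O(\sqrt d)$, and a bounded Talagrand constant. If the terminal laws of the regimes share a component of fixed mass, the worst-case relaxation time is of order $(d/T^2)^\gamma$, where $\gamma$ is given by a max--min formula over cuts and cycles of the switching graph. When every regime carries terminal mass, $\gamma=1$ if all switches can be reversed, $\gamma=m/2$ for a one-way cycle, and every rational $\gamma\ge1$ occurs. Uniform marginals on two unit cubes, with $2q+2\ge4$ regimes, already give the order $d^q/T^{2q+1}$. Without the common component the worst case is $e^{\Theta(d/T)}$, and with an unobserved terminal regime it is of order $d/T^2$.
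\end{abstract}

\section{Introduction}

Schr\"odinger's problem is to find, among all processes with given laws at times $0$ and $T$, the one of least relative entropy with respect to a reference process \cite{Leonard}. Its solution is usually computed by the Sinkhorn algorithm \cite{Cuturi,Nutz}, so the contraction factor of this algorithm governs the cost of the computation.

Zlotchevski and Chen \cite{ZC} extended the problem to reference processes that switch between finitely many regimes. We work with the constant-coefficient models
\begin{equation}\label{eq:model}
dX_t=b_{I_t}\,dt+\sigma_{I_t}\,dW_t,\qquad Z_t=(X_t,I_t)\in E:=\R^d\times\I,
\end{equation}
where $I$ is an irreducible Markov chain on $\I=\{1,\dots,m\}$ with rates $\lambda_{ij}$, independent of $W$. Let $\rho$ and $\mu$ be the prescribed laws of $Z_0$ and $Z_T$, and let $\pi^{\rho,\mu}$ be the optimal endpoint coupling.

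Eichinger, Kazeykina, Ren and Wang \cite{EKRW} showed, for a class of models containing \eqref{eq:model}, that the entropy error after $n$ iterations is $O(\theta^n)$ for some $\theta<1$. They assume compact supports and a Talagrand inequality for $\mu$ in each regime. Their proof rests on the estimate
\begin{equation}\label{eq:EKRW}
H(\pi^{\rho,\mu}\mid\pi^{\rho,\nu})\le H(\mu\mid\nu)+BC_\mu H(\nu\mid\mu)+B\|\bar\mu-\bar\nu\|_{\TV},
\end{equation}
where $\bar\mu,\bar\nu$ are the laws of the regime, $C_\mu$ is the Talagrand constant and $B$ is polynomial in the $C^2$ norm of the cost. The last term is not bounded by a multiple of the entropies. It is handled in \cite{EKRW} by Hilbert's projective metric \cite{Eckstein}, a method whose bounds on $1-\theta$ are exponentially small in the size of the cost. The same authors introduce a partially observed problem, in which only the law of $X_T$ is prescribed at time $T$. There the last term is absent, and they remark that this may affect the rate.

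This paper determines how far $\theta$ can be improved. Call $1/(1-\theta)$, for the best $\theta$, the \emph{relaxation time}. Fix the switching rates, keep the ellipticity and Talagrand constants bounded, and let drifts and supports have size $O(\sqrt d)$. For $d\ge m$ and $T\le1$ we obtain the following, with a lower and an upper bound in each line.
\begin{center}
\begin{tabular}{lll}
\hline
Terminal regime & Worst-case relaxation time & \\
\hline
unobserved & $\Theta(d/T^2)$ & Theorem~\ref{thm:partial}\\
observed, terminal laws with a common component & $\Theta\bigl((d/T^2)^{\gamma}\bigr)$ & Theorem~\ref{thm:main}\\
observed, no further assumption & $e^{\Theta(d/T)}$ & Theorem~\ref{thm:nooverlap}\\
\hline
\end{tabular}
\end{center}
The middle line is the main result. The exponent $\gamma$ depends only on which switches are possible and which regimes carry terminal mass, and it can be any rational number $\ge1$. For three regimes visited cyclically, as in a susceptible--infected--recovered--susceptible model, it is $3/2$. Large exponents also occur for very simple data. With uniform marginals on two unit cubes, no drift, two scalar volatilities and a cycle of $2q+2\ge4$ regimes, the relaxation time has the exact order $d^q/T^{2q+1}$ (Theorem~\ref{thm:cube}).

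The mechanism is as follows. Given its endpoints, a particle may strongly prefer one regime: each unit of time spent elsewhere can lower its log-likelihood by an amount of order $N=d/T^2$. A switch imposed by the terminal constraint must then fit into a window of length $1/N$, which costs a factor $1/N$. The Schr\"odinger potentials can move these factors from one switch to another, but cannot change their product around a cycle. The worst case concentrates them on one cut of the switching graph.

Convergence in Hilbert's metric goes back to \cite{Birkhoff,FL,CGP}. Rates polynomial in the regularization parameter were obtained by Chizat, Delalande and Va\v{s}kevi\v{c}ius \cite{CDV} on convex domains, and by Chiarini, Conforti, Greco and Tamanini \cite{CCGT} on connected manifolds. For a Brownian reference and compact supports they give relaxation times $O(T^{-2})$, or $O(T^{-1})$ under log-concavity, and \cite{CDV} gives a Gaussian lower bound of order $T^{-1}$. Theorem~\ref{thm:cube} shows that on the disconnected space $E$ no power of $T^{-1}$ or of $d$ is valid for all numbers of regimes.

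For matrices, the local rate is given by the second singular value of the limit \cite{Soules,Knight}. Global bounds in terms of spectral quantities are proved in \cite{QGGU,He}, and the small-regularization limit is studied in \cite{SGG,Wang}. Our task is to determine the spectral gap itself from the reference process. The minimum cycle mean, which enters the definition of $\gamma$, and its duality with vertex potentials are classical \cite{Karp,SS}. For the upper bound we take the transport argument and the passage from stability to convergence from \cite{CCGT,EKRW}. The use of conditional variances along an interpolation of potentials comes from \cite{Delalande,CDV}. The new ingredient is a comparison between regimes at a fixed terminal position, which allows us to square the last term of \eqref{eq:EKRW} with a constant of optimal order.

Section~\ref{sec:setting} fixes the setting and states the results. Section~\ref{sec:upper} proves the stability estimate and the polynomial upper bound, and Section~\ref{sec:lower} constructs the examples. The estimates on the reference density are proved in the Appendix.

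\section{Switching Graphs and the Schr\"odinger Bridge}\label{sec:setting}

\subsection{Preliminaries}

Let $a_i=\sigma_i\sigma_i^\top$ be positive definite. For a probability vector $\vartheta$ on $\I$, let $\phi_\vartheta$ be the Gaussian density with mean $T\sum_i\vartheta_ib_i$ and covariance $T\sum_i\vartheta_ia_i$. Let $\Theta_i$ be the fraction of $[0,T]$ that the chain spends in $i$. Conditioning on the chain shows that \eqref{eq:model} has the smooth positive transition density
\begin{equation}\label{eq:mixture}
r\bigl((x,i),(y,j)\bigr)=r_{ij}(x,y)=\mathbb E_i\bigl[\phi_\Theta(y-x);\,I_T=j\bigr].
\end{equation}
The cost is $c=-\log r$. When $c$ is bounded on the supports, the optimal coupling is
\begin{equation}\label{eq:factor}
\pi^{\rho,\mu}(dz_0,dz)=f(z_0)\,r(z_0,z)\,g(z)\,\rho(dz_0)\mu(dz),
\end{equation}
with $\log f$ and $\log g$ bounded, and unique up to opposite additive constants. Conversely, every coupling of this form is optimal \cite[Theorems 2.1 and 4.2]{Nutz}.

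\paragraph{Sinkhorn iteration.} An \emph{initial function} is a measurable $g^0>0$ with $\log g^0$ bounded. Set
\[
\frac1{f^{n+1}(z_0)}=\int r(z_0,z)g^n(z)\,\mu(dz),\qquad
\frac1{g^{n+1}(z)}=\int r(z_0,z)f^{n+1}(z_0)\,\rho(dz_0).
\]
Let $\pi^{k,n}$ be the measure \eqref{eq:factor} with $(f,g)$ replaced by $(f^k,g^n)$. The error is
\[
\En_n:=H(\pi^{\rho,\mu}\mid\pi^{n+1,n}).
\]
It equals the relative entropy of the corresponding path measures. Let $\rho^{n,n}$ be the first marginal of $\pi^{n,n}$ and $\mu^{n+1,n}$ the second marginal of $\pi^{n+1,n}$. By \cite[Propositions 6.5 and 6.10]{Nutz}, for $n\ge1$,
\begin{equation}\label{eq:dissipation}
\En_{n-1}-\En_n=H(\mu\mid\mu^{n,n-1})+H(\rho\mid\rho^{n,n})\ge H(\mu\mid\mu^{n+1,n})+H(\mu^{n+1,n}\mid\mu).
\end{equation}
Let $\mathsf Pv(z_0)$ be the conditional expectation of $v(Z_T)$ given $Z_0=z_0$ under $\pi^{\rho,\mu}$, and let $\mathsf P^*$ be the conditional expectation in the other direction. For $v_n=\log(g^n/g)$, the definitions give
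\begin{equation}\label{eq:vn}
v_{n+1}=-\log\mathsf P^*\Bigl(\frac1{\mathsf Pe^{v_n}}\Bigr),\qquad
\En_n=\int\bigl(\log\mathsf Pe^{v_n}-\mathsf Pv_n\bigr)\,d\rho\le\osc v_n,
\end{equation}
where $\osc=\sup-\inf$.

\begin{definition}
Let $\theta_*$ be the infimum of the $\theta>0$ such that $\En_n=O(\theta^n)$ for every initial function. The implied constant may depend on the problem and on $g^0$. The \emph{relaxation time} is $t_*:=1/(1-\theta_*)$.
\end{definition}

\subsection{Notations}

\noindent\textbf{Notation 1.} For a measure $\mu$ on $E$ we write $\mu_j=\mu(\cdot\times\{j\})$, $\bar\mu(j)=\mu_j(\R^d)$ and $\hat\mu_j=\mu_j/\bar\mu(j)$. We put $\|\bar\mu-\bar\nu\|_{\TV}=\frac12\sum_j|\bar\mu(j)-\bar\nu(j)|$. A probability measure $\eta$ on $\R^d$ satisfies $T_2(K)$ if $W_2^2(\cdot,\eta)\le KH(\cdot\mid\eta)$.

\smallskip
\noindent\textbf{Notation 2.} The \emph{switching graph} has an edge $i\to j$ when $\lambda_{ij}>0$. We write $\delta(i,j)$ for the length of a shortest directed path from $i$ to $j$. We fix a set $\J\subset\I$ with $|\J|\ge2$; the terminal marginal $\mu$ always charges exactly the regimes in $\J$. A \emph{cut} is a nonempty proper subset $S\subset\J$. An \emph{$S$-cycle} is a sequence of distinct regimes $j_1,\dots,j_\ell$, with $\ell\ge2$ even, lying alternately in $S$ and in $\J\setminus S$. We set $j_{\ell+1}=j_1$ and define
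\begin{equation}\label{eq:gamma}
\gamma:=\max_{S}\ \min_{S\text{-cycles}}\ \frac1\ell\sum_{l=1}^\ell\delta(j_l,j_{l+1}).
\end{equation}

\noindent\textbf{Notation 3.} We fix $A\ge\max\{8,2m\}$. Throughout, $0<T\le1$ and
\[
N:=d/T^2.
\]
Unless stated otherwise, $C$ is a positive constant that depends only on $(\lambda_{ij})$ and $A$ and may change from line to line. We write $u\asymp v$ for $v/C\le u\le Cv$.

\subsection{Main Results for the Fully Observed Problem}

The first assumption puts quantitative bounds on the data of \cite{EKRW}. The scale $\sqrt d$ is that of vectors with bounded coordinates.

\begin{assumption}\label{ass:class}
The coefficients and the marginals satisfy the following.
\begin{enumerate}
\item \textbf{Coefficients.} $A^{-1}I_d\preceq a_i\preceq AI_d$ and $|b_i|\le A\sqrt d$ for all $i\in\I$.
\item \textbf{Supports.} $\rho$ and $\mu$ are absolutely continuous and supported in $\{|x|\le A\sqrt d\}\times\I$.
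\item \textbf{Talagrand inequality.} $\hat\mu_j$ satisfies $T_2(A)$ for all $j\in\J$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Overlap $\beta>0$]\label{ass:overlap}
There is a probability measure $\eta$ on $\R^d$ with $\mu_j\ge\beta\eta$ for all $j\in\J$.
\end{assumption}

Overlap holds, for instance, if each regime of $\J$ has probability at least $\beta$ given the terminal position. It places no condition on $\rho$.

Let $D_0,D_1\subset\R^d$ be compact sets that carry the spatial marginals of $\rho$ and $\mu$. With suprema over $i\in\I$, $x\in D_0$ and $y,y'\in D_1$, set
\[
M_0:=\max_{j\in\J}\sup|c_{ij}(x,y)|,\qquad
M_1:=\max_{j\in\J}\sup\frac{|c_{ij}(x,y)-c_{ij}(x,y')|}{|y-y'|},\qquad
\kappa_{jk}:=\sup\frac{r_{ij}(x,y)}{r_{ik}(x,y)},
\]
and
\begin{equation}\label{eq:Msw}
\Msw:=\max_S\ \min_{S\text{-cycles}}\ \Bigl(\prod_{l=1}^\ell\kappa_{j_lj_{l+1}}\Bigr)^{1/\ell}\ \ge1.
\end{equation}

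\begin{example}
One always has $1\le\gamma\le m-1$. The value $m-1$ is attained by a birth--death chain with $\J=\{1,m\}$. Now let $\J=\I$. If the reverse of every edge is an edge, each cut has an $S$-cycle of mean $1$, so $\gamma=1$. For the one-way cycle $1\to2\to\dots\to m\to1$ we have $\delta(j,k)+\delta(k,j)=m$ for all $j\ne k$. Hence $\gamma=m/2$, attained when $S$ is a singleton.
\end{example}

\begin{example}[Every rational $p/q\ge1$ occurs]
Let $\J=\I$. The inner minimum in \eqref{eq:gamma} is then the least ratio of length to number of crossings of the cut, over simple directed cycles of the graph. Indeed, the heads of the crossing edges of such a cycle form an $S$-cycle. Conversely, joining the points of an $S$-cycle by shortest paths gives a closed walk with at least $\ell$ crossings, which splits into simple cycles.

Take a one-way cycle with $2p$ vertices, split it into $2q$ nonempty arcs, and colour the arcs alternately with two colours. Join any two of its vertices of the same colour by a new two-way path of length $2p$, whose vertices receive that colour. A cut that splits a colour is crossed by a two-way edge, so its value is $1$. For the cut between the colours, the original cycle has ratio $p/q$. Any other simple cycle that crosses this cut contains a whole new path and has at most $2q$ crossings. Thus $\gamma=p/q$.
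\end{example}

The first theorem does not use the form \eqref{eq:mixture} of the kernel, so it also applies to the state-dependent models of \cite{EKRW}.

\begin{theorem}[Stability with a squared total variation term]\label{thm:stab}
Let $r$ be any positive measurable kernel with $M_0,M_1<\infty$. Suppose that each $\hat\mu_j$, $j\in\J$, satisfies $T_2(C_\mu)$ and that Assumption~\ref{ass:overlap} holds. Set
\[
\Gamma:=16\beta^{-2}\bigl(M_0+M_1^2C_\mu+m^2\Msw\bigr).
\]
Then, for every probability measure $\nu$ with $H(\mu\mid\nu)+H(\nu\mid\mu)<\infty$,
\begin{equation}\label{eq:stab}
H(\pi^{\rho,\mu}\mid\pi^{\rho,\nu})\le H(\mu\mid\nu)+2M_1^2C_\mu H(\nu\mid\mu)+\Gamma\|\bar\mu-\bar\nu\|_{\TV}^2 .
\end{equation}
Moreover, $\En_n\le\bigl(\frac{\Gamma}{1+\Gamma}\bigr)^n\En_0$ for every initial function and every $n\ge0$.
\end{theorem}

\begin{theorem}[The optimal exponent]\label{thm:main}
Fix any irreducible rates $(\lambda_{ij})$ and any $\J$ as above.
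\begin{enumerate}
\item[(i)] Under Assumptions~\ref{ass:class} and~\ref{ass:overlap} with $\beta=1/A$, every initial function gives
\[
\En_n\le\Bigl(1-\frac1{CN^\gamma}\Bigr)^n\En_0,\qquad n\ge0.
\]
In particular $t_*\le CN^\gamma$. For $g^0\equiv1$ one has $\En_0\le Cd/T$.
\item[(ii)] For every $d\ge m$ and $T\le1$ there is a problem satisfying the same assumptions, with no drift and with $\mu$ uniform on $Y\times\J$ for a convex body $Y$, such that
\[
t_*\ge N^\gamma/C.
\]
If $N\ge C$, there is a second problem satisfying these assumptions, which differs from the first only in the weights $\bar\mu$, with the following property. For every initial function, one of the two problems has
\[
\En_n\ge N^{-\gamma}/C\qquad\text{for all }n\le N^\gamma/C.
\]
\end{enumerate}
\end{theorem}

The last assertion covers the usual choice $g^0\equiv1$, and it matches (i) up to a logarithmic factor in the number of iterations. The marginals in (ii) depend on $T$, and the diffusion matrices are not scalar. The next example has neither feature.

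\begin{theorem}[Uniform marginals on cubes]\label{thm:cube}
Let $q\ge1$ and $\I=\mathbb Z/(2q+2)\mathbb Z$. Let $\lambda_{i,i+1}=1$ and let all other rates vanish. Let $b_i=0$ for all $i$, let $a_i=2I_d$ for $i\in\{0,q+1\}$, and let $a_i=I_d$ otherwise. Let $\rho$ and $\mu$ be uniform on $[0,1]^d\times\I$ and $[3,4]^d\times\I$. Then, for all $d\ge1$ and $T\le1$,
\[
t_*\asymp\frac{d^q}{T^{2q+1}},
\]
with constants that depend only on $q$.
\end{theorem}

Take $T=1$ in this example. With equal volatilities one would have $\Msw\le C$, and Theorem~\ref{thm:stab} would give $t_*\le Cd$. The power $d^q$ is therefore caused by the difference between the two volatilities.

\begin{theorem}[No overlap]\label{thm:nooverlap}
Under Assumption~\ref{ass:class} alone, $t_*\le e^{Cd/T}$. For all $d\ge1$ and $T\le1$, some problem satisfying this assumption has $t_*\ge e^{2d/T}/(4m)$.
\end{theorem}

\begin{remark}
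All our examples have bounded densities and satisfy the hypotheses of \cite{EKRW} when the reference process starts from $\rho$. By Lemma~\ref{lem:rate} below, they also give lower bounds on stability constants. In the class of Theorem~\ref{thm:main}, the constant $\Gamma$ has the optimal worst-case order for the inequality \eqref{eq:K}. Without overlap, the last term of \eqref{eq:EKRW} cannot be removed or squared unless the constants grow exponentially in $d/T$.
\end{remark}

\subsection{Main Result for the Partially Observed Problem}

Suppose that only the law $\mu_{\mathrm p}$ of $X_T$ is prescribed at time $T$. As shown in \cite{EKRW}, this is the problem above on $E\times\R^d$ with the kernel $\bar r_i=\sum_jr_{ij}$. We define $t_*$ in the same way, and we read Assumption~\ref{ass:class} with $\mu_{\mathrm p}$ in place of $\mu$ and $\hat\mu_j$.

\begin{theorem}[Unobserved terminal regime]\label{thm:partial}
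Under Assumption~\ref{ass:class}, the partially observed problem has $t_*\le CN$. For all $d\ge1$ and $T\le1$, some problem satisfying this assumption has $t_*\ge N/8$.
\end{theorem}

The upper bound is essentially contained in the stability theorem of \cite{EKRW} for partial observations. The lower bound shows that the constant of that theorem has the right order.

\section{Proofs of Theorems~\ref{thm:stab} and~\ref{thm:main}(i)}\label{sec:upper}

We begin with the reduction used in \cite{CCGT,EKRW}.

\begin{lemma}\label{lem:rate}
Suppose that, for all $\nu$ equivalent to $\mu$,
\begin{equation}\label{eq:K}
H(\pi^{\rho,\mu}\mid\pi^{\rho,\nu})\le K\bigl(H(\mu\mid\nu)+H(\nu\mid\mu)\bigr).
\end{equation}
Then $\En_n\le(K/(1+K))^n\En_0$, and hence $t_*\le1+K$.
\end{lemma}

\begin{proof}
The coupling $\pi^{n+1,n}$ is optimal for the marginals $\rho$ and $\mu^{n+1,n}$. So \eqref{eq:K} and \eqref{eq:dissipation} give $\En_n\le K(\En_{n-1}-\En_n)$.
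\end{proof}

Fix $\nu$ as in Theorem~\ref{thm:stab}; it is equivalent to $\mu$. Let $f^\mu$ and $f^\nu$ be the first potentials of $\pi^{\rho,\mu}$ and $\pi^{\rho,\nu}$. For every $z\in D_1\times\J$, let $\pi^\mu_z$ and $\pi^\nu_z$ be the probability measures proportional to $r(\cdot,z)f^\mu\rho$ and $r(\cdot,z)f^\nu\rho$. They are the conditional laws of $Z_0$ given $Z_T=z$. Put
\[
w:=\log\frac{f^\mu}{f^\nu},\qquad U(z):=\log\int e^w\,d\pi^\nu_z,\qquad h(z):=H(\pi^\mu_z\mid\pi^\nu_z).
\]
Then $\pi^\mu_z=e^{w-U(z)}\pi^\nu_z$. By the chain rule,
\begin{equation}\label{eq:chain}
H(\pi^{\rho,\mu}\mid\pi^{\rho,\nu})=H(\mu\mid\nu)+\D,\qquad \D:=\int h\,d\mu=\int w\,d\rho-\int U\,d\mu .
\end{equation}
The marginal equations $1/f=\int rg\,d\mu$ and $1/g=\int rf\,d\rho$ show that the logarithm of each potential has oscillation at most $2M_0$. Hence $\osc w\le4M_0$. Since $U$ takes values between $\inf w$ and $\sup w$,
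\begin{equation}\label{eq:crude}
\osc U\le4M_0,\qquad \D\le4M_0 .
\end{equation}

The next lemma moves mass inside each regime.

\begin{lemma}\label{lem:within}
For every probability measure $\nu'$ on $D_1\times\J$ with $\bar\nu'=\bar\nu$,
\[
\int w\,d\rho-\int U\,d\nu'\le\frac{M_1^2}2\sum_{j\in\J}\bar\nu(j)\,W_2^2(\hat\nu_j,\hat\nu'_j).
\]
\end{lemma}

\begin{proof}
Let $z=(y,j)$, $z'=(y',j)$ and $G=c(\cdot,z)-c(\cdot,z')$. Then $\pi^\nu_{z'}$ is proportional to $e^G\pi^\nu_z$, and $|G|\le M_1|y-y'|$. The variational formula for the entropy and Hoeffding's lemma give
\[
\int w\,d\pi^\nu_z-U(z')\le H(\pi^\nu_z\mid\pi^\nu_{z'})=\log\int e^G\,d\pi^\nu_z-\int G\,d\pi^\nu_z\le\frac{M_1^2}2|y-y'|^2 .
\]
Integrate against the coupling of $\nu$ and $\nu'$ that preserves the regime and is optimal in each regime. Finally use $\int\pi^\nu_z\,\nu(dz)=\rho$.
\end{proof}

We now compare different regimes at the same terminal position.

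\begin{lemma}\label{lem:across}
For every $y\in D_1$,
\[
\bigl(\osc_{j\in\J}U(y,j)\bigr)^2\le8\bigl(M_0+m^2\Msw\bigr)\sum_{j\in\J}h(y,j).
\]
\end{lemma}

\begin{proof}
For $s\in[0,1]$ let $\Lambda_j(s)=\log\int e^{sw}\,d\pi^\nu_{(y,j)}$. We first show that
\begin{equation}\label{eq:linear}
\osc_j\Lambda_j'(s)\le m\Bigl(\Msw\sum_j\Lambda_j''(s)\Bigr)^{1/2}.
\end{equation}
Let $R_j=n_j^{-1}\,r(\cdot,(y,j))\,e^{sw}f^\nu\rho$, where $n_j$ normalizes the mass to one. Then $\Lambda'_j(s)$ and $\Lambda''_j(s)$ are the mean and the variance of $w$ under $R_j$. Order the means and split them at the largest gap. This gives a cut $S$ such that any two means on opposite sides differ by at least $m^{-1}\osc_j\Lambda'_j(s)$.

By the definition of $\kappa$, we have $R_j\le\kappa_{jk}(n_k/n_j)R_k$. The ratios $n_k/n_j$ cancel in the product around a cycle. Therefore an $S$-cycle that attains the minimum in \eqref{eq:Msw} contains consecutive regimes $j,k$ with $R_j\le\Msw R_k$. They lie on opposite sides of the cut, and
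\[
\bigl(\Lambda_j'(s)-\Lambda'_k(s)\bigr)^2\le\int\bigl(w-\Lambda_k'(s)\bigr)^2dR_j\le\Msw\Lambda''_k(s).
\]
This proves \eqref{eq:linear}.

Next, $U(y,j)=\Lambda_j(1)$ and $h(y,j)=\Lambda_j'(1)-\Lambda_j(1)=\int_0^1t\Lambda_j''(t)\,dt$. Put $\mathsf h=\sum_jh(y,j)$. There is $s\in[\frac12,1]$ with $\sum_j\Lambda_j''(s)\le4\mathsf h$. Since $1-t\le t$ for $t\ge s$,
\[
|\Lambda_j(1)-\Lambda_j'(s)|=\Bigl|\int_s^1(1-t)\Lambda_j''(t)\,dt-\int_0^st\Lambda_j''(t)\,dt\Bigr|\le h(y,j).
\]
Together with \eqref{eq:linear} and \eqref{eq:crude}, this gives
\[
\osc_jU(y,j)\le\min\{\mathsf h,4M_0\}+2m\sqrt{\Msw\mathsf h}\le2\bigl(\sqrt{M_0}+m\sqrt{\Msw}\bigr)\sqrt{\mathsf h}.
\]
Squaring proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Let $\Delta=\|\bar\mu-\bar\nu\|_{\TV}$. If $\Delta>\beta/2$, then $\D\le4M_0\le\Gamma\Delta^2$, and \eqref{eq:stab} follows from \eqref{eq:chain}.

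Assume now $\Delta\le\beta/2$, and put $t_j=\bar\nu(j)-\bar\mu(j)$. Then $|t_j|\le\Delta$, $\sum_jt_j^2\le2\Delta^2$ and $\bar\nu(j)\ge\bar\mu(j)/2$. Define
\[
\nu'_j:=\mu_j+t_j\eta,\qquad j\in\J.
\]
By Assumption~\ref{ass:overlap}, $\nu'$ is a probability measure, and $\bar\nu'=\bar\nu$. We have $\hat\nu'_j-\hat\mu_j=t_j(\eta-\hat\mu_j)/\bar\nu(j)$ and $d\eta/d\hat\mu_j\le\bar\mu(j)/\beta$. Bounding the entropy by the $\chi^2$ divergence, we get
\[
\sum_j\bar\nu(j)H(\hat\nu_j'\mid\hat\mu_j)\le\sum_j\frac{t_j^2\,\bar\mu(j)}{\beta\,\bar\nu(j)}\le\frac{4\Delta^2}\beta .
\]
The chain rule gives $\sum_j\bar\nu(j)H(\hat\nu_j\mid\hat\mu_j)\le H(\nu\mid\mu)$. By Lemma~\ref{lem:within}, the triangle inequality for $W_2$ through $\hat\mu_j$, and $T_2(C_\mu)$,
\begin{equation}\label{eq:part1}
\int w\,d\rho-\int U\,d\nu'\le M_1^2C_\mu\Bigl(H(\nu\mid\mu)+\frac{4\Delta^2}\beta\Bigr).
\end{equation}

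Put $K_0=8(M_0+m^2\Msw)$. Overlap gives $\sum_j\int h(y,j)\,\eta(dy)\le\D/\beta$. Since $\sum_jt_j=0$, Lemma~\ref{lem:across} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:part2}
\int U\,d(\nu'-\mu)=\int\sum_jt_jU(y,j)\,\eta(dy)\le\Delta\sqrt{K_0\D/\beta}\le\frac\D2+\frac{K_0\Delta^2}{2\beta}.
\end{equation}
The left-hand sides of \eqref{eq:part1} and \eqref{eq:part2} add up to $\D$. Hence
\[
\D\le2M_1^2C_\mu H(\nu\mid\mu)+\beta^{-1}\bigl(8M_1^2C_\mu+K_0\bigr)\Delta^2,
\]
which implies \eqref{eq:stab}.

Pinsker's inequality gives $\Delta^2\le\frac12H(\nu\mid\mu)$. So \eqref{eq:K} holds with $K=\Gamma$, and Lemma~\ref{lem:rate} gives the last assertion.
\end{proof}

It remains to evaluate the constants for the kernel \eqref{eq:mixture}. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:kernel}
Let the coefficients satisfy Assumption~\ref{ass:class}, and let $D_0,D_1\subset\{|x|\le A\sqrt d\}$. Then
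\[
M_0\le Cd/T,\qquad M_1^2\le CN,\qquad \kappa_{jk}\le CN^{\delta(j,k)} .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By Lemma~\ref{lem:kernel}, \eqref{eq:gamma} and \eqref{eq:Msw}, we have $\Msw\le CN^\gamma$. Since $\gamma\ge1$, it follows that $\Gamma\le CN^\gamma$, and Theorem~\ref{thm:stab} applies. For $g^0\equiv1$, \eqref{eq:vn} gives $\En_0\le\osc\log g\le2M_0$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main}(ii), \ref{thm:cube}, \ref{thm:nooverlap} and~\ref{thm:partial}}\label{sec:lower}

In each example we find a cut across which the optimal coupling moves little mass. The next lemma turns this into slow convergence. Part (a) adapts the linearization of \cite{Soules,Knight}, and part (b) is a two-point argument in the manner of Le Cam. The lemma holds for bounded costs on any pair of Polish spaces.

\begin{lemma}[Bottlenecks]\label{lem:cut}
Let $\varepsilon>0$, and let $B_0,B_1$ be measurable sets such that
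\[
\pi^{\rho,\mu}(B_0\times B_1^c)+\pi^{\rho,\mu}(B_0^c\times B_1)\le\varepsilon,\qquad\alpha:=\mu(B_1)\mu(B_1^c)>0 .
\]
\begin{enumerate}
\item[(a)] One has $t_*\ge\alpha/(2\varepsilon)$.
\item[(b)] Suppose $\varepsilon\le\alpha/30$. Put $\zeta=10\varepsilon/\alpha$ and $\tilde\mu=\bigl(1+\zeta(\mathbf 1_{B_1}-\mu(B_1))\bigr)\mu$. For every initial function, one of the problems $(\rho,\mu)$ and $(\rho,\tilde\mu)$ has $\En_n\ge\varepsilon/4$ for all $n$ with $n+1\le\alpha/(30\varepsilon)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\pi=\pi^{\rho,\mu}$.

(a) In this part $C$ may depend on the whole problem. The density of $\pi$ with respect to $\rho\otimes\mu$ lies between two positive constants. Hence $\mathsf K=\mathsf P^*\mathsf P$ is a compact, self-adjoint, nonnegative operator on the mean-zero functions in $L^2(\mu)$, and it is bounded from $L^2$ to $L^\infty$. Let $s$ be its norm on this space. We have
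\[
\langle v,(1-\mathsf K)v\rangle=\mathbb E_\pi\Var\bigl(v(Z_T)\mid Z_0\bigr).
\]
The lower bound on the density gives $s<1$. For $v=\mathbf 1_{B_1}-\mu(B_1)$, the right-hand side is at most $\mathbb E_\pi(\mathbf 1_{B_1}(Z_T)-\mathbf 1_{B_0}(Z_0))^2\le\varepsilon$. Thus $1-s\le\varepsilon/\alpha$, and it suffices to show $\theta_*\ge s^2$. We may assume $s>0$.

Let $e$ be an eigenfunction for $s$ with $\|e\|_2=1$; it is bounded. Start from $v_0=te$ with $t>0$ small. Subtract the mean from each $v_n$, which does not change $\En_n$. By \eqref{eq:vn} and Taylor's formula,
\begin{equation}\label{eq:taylor}
\|v_{n+1}-\mathsf Kv_n\|_\infty\le C\|v_n\|_\infty^2\qquad\text{if }\|v_n\|_\infty\le1 .
\end{equation}
On bounded mean-zero functions, the norm $\|v\|_*=\sup_{k\ge0}s^{-k}\|\mathsf K^kv\|_\infty$ is equivalent to $\|v\|_\infty$, and $\|\mathsf Kv\|_*\le s\|v\|_*$. For small $t$, induction with \eqref{eq:taylor} gives $\|v_{n+1}\|_*\le s^{2/3}\|v_n\|_*$. So $\|v_n\|_\infty\le Cts^{2n/3}$, and
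\[
|\langle v_{n+1},e\rangle-s\langle v_n,e\rangle|\le Ct^2s^{4n/3}.
\]
Dividing by $s^{n+1}$ and summing, we find $|s^{-n}\langle v_n,e\rangle-t|\le Ct^2$. For small $t$ this gives $\|v_n\|_2\ge ts^n/2$ for all $n$. Finally, $\log\mathbb Ee^V-\mathbb EV\ge\Var(V)/C$ whenever $|V|\le1$. So \eqref{eq:vn} gives
\[
\En_n\ge(1-s)\|v_n\|_2^2/C\ge t^2s^{2n}/C,
\]
and $\theta_*\ge s^2$.

(b) Tildes refer to the problem $(\rho,\tilde\mu)$. Let $B=B_0^c\times B_1$. We have $\tilde\mu(B_1)=\mu(B_1)+10\varepsilon$ and $\rho(B_0)\le\mu(B_1)+\varepsilon$. Therefore
\[
\pi(B)\le\varepsilon,\qquad\tilde\pi(B)\ge\tilde\mu(B_1)-\rho(B_0)\ge9\varepsilon .
\]
Run both iterations from the same $g^0$, and let $o_n$ be the oscillation of $\log\frac{d(\tilde g^n\tilde\mu)}{d(g^n\mu)}$. Since $\zeta\le1/3$, we have $\osc\log(d\tilde\mu/d\mu)\le2\zeta$. Integration against a positive kernel does not increase the oscillation of the logarithm of a ratio. Thus $o_0\le2\zeta$ and $o_{n+1}\le o_n+2\zeta$.

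Take the largest $n$ with $n+1\le\alpha/(30\varepsilon)$. Then $o_n\le2/3<\log2$. The couplings $\pi^{n+1,n}$ and $\tilde\pi^{n+1,n}$ both have first marginal $\rho$, and their conditional laws are proportional to $rg^n\mu$ and $r\tilde g^n\tilde\mu$. Hence $\tilde\pi^{n+1,n}\le2\pi^{n+1,n}$. It follows that $\pi^{n+1,n}(B)\ge3\varepsilon$ or $\tilde\pi^{n+1,n}(B)\le6\varepsilon$.

Entropy dominates the squared Hellinger distance, so $H(P\mid Q)\ge(\sqrt{P(B)}-\sqrt{Q(B)})^2$. Both $(\sqrt3-1)^2$ and $(3-\sqrt6)^2$ exceed $1/4$, so one of the two errors is at least $\varepsilon/4$. By \eqref{eq:dissipation}, the earlier errors of the same problem are no smaller.
\end{proof}

We use two further tools. The first is that one may prescribe a potential in place of $\rho$. Let $F$ be a nonzero measure on $E$ with bounded density and compact support, and set
\begin{equation}\label{eq:source}
\pi(dz_0,dz)=\frac{r(z_0,z)\,F(dz_0)}{\int r(\cdot,z)\,dF}\,\mu(dz).
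\end{equation}
The second marginal of $\pi$ is $\mu$. Its first marginal $\rho$ has a density with respect to $F$ that lies between two positive constants. So $\pi$ has the form \eqref{eq:factor}, and $\pi=\pi^{\rho,\mu}$.

The second tool concerns $T_2$. The logarithmic Sobolev inequality $\Ent(u^2)\le K\int|\nabla u|^2$ is preserved by products and by $1$-Lipschitz maps, and it implies $T_2(K)$ \cite{OV,BoGL,BGL}. By the Bakry--\'Emery criterion, it holds with $K=2\varrho^2/k$ on the sphere of radius $\varrho$ in $\R^{k+2}$. The uniform measure on this sphere projects to the uniform measure on the ball of radius $\varrho$ in $\R^k$, which therefore has the same constant. In particular, unit cubes have $K=1/2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
\emph{Step 1: construction.} Let $S$ attain the maximum in \eqref{eq:gamma}. Consider the complete bipartite directed graph between $S$ and $\J\setminus S$, with edge lengths $\delta(k,j)-\gamma$. It has no cycle of negative length. Let $u_k$ be the least length of a walk from $k$ to a fixed vertex. Then
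\begin{equation}\label{eq:u}
u_k-u_j\le\delta(k,j)-\gamma\qquad\text{for $k,j$ on opposite sides of the cut.}
\end{equation}

Let $d_0=\lfloor d/m\rfloor$, so that $d_0\ge d/(2m)$. Write $x=(x^1,\dots,x^m,x')$ with $x^l\in\R^{d_0}$ and $x'\in\R^{d-md_0}$. Take $b_k=0$ and $a_k=I_d+\Pi_k$, where $\Pi_k$ is the orthogonal projection on block $k$. With $\varrho=T\sqrt{d_0}/28$, put
\begin{align*}
Y&=\bigl\{y:\ |y^l|\le\varrho\text{ for all }l,\ \ y'\in[0,1]^{d-md_0}\bigr\},\\
V_k&=\bigl\{x:\ 5\sqrt{d_0}\le|x^k|\le6\sqrt{d_0},\ \ |x^l|\le\tfrac12\sqrt{d_0}\text{ for }l\ne k,\ \ x'\in[0,1]^{d-md_0}\bigr\}.
\end{align*}
Let $\mu$ be uniform on $Y\times\J$. Define $\pi$ and $\rho$ by \eqref{eq:source} with
\[
F=\sum_{k\in\J}N^{u_k}\,\mathrm{Leb}|_{V_k\times\{k\}} .
\]
The supports lie in the ball of radius $6\sqrt d$. Each $\hat\mu_j$ satisfies $T_2(1/2)$, and overlap holds with $\beta=1/m$. So both assumptions are satisfied.

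\emph{Step 2: a particle from $V_k$ prefers regime $k$.} Let $x\in V_k$, $y\in Y$ and $v=y-x$. Then $4\sqrt{d_0}\le|v^k|\le7\sqrt{d_0}$, and $|v^l|\le\sqrt{d_0}$ for $l\ne k$. Write $\phi_k$ for $\phi_\vartheta$ when $\vartheta_k=1$. For every probability vector $\vartheta$,
\[
\log\frac{\phi_\vartheta(v)}{\phi_k(v)}=\frac{d_0}2\log\frac2{\prod_l(1+\vartheta_l)}+\sum_{l\ne k}\frac{|v^l|^2\,\vartheta_l}{2T(1+\vartheta_l)}-\frac{|v^k|^2(1-\vartheta_k)}{4T(1+\vartheta_k)}\le-\frac{d_0}T(1-\vartheta_k).
\]
Indeed, the three terms are at most $0$, $\frac{d_0}{2T}(1-\vartheta_k)$ and $-\frac{2d_0}T(1-\vartheta_k)$. Let $\tau_t$ be the time spent outside $k$ up to time $t$. Put $\xi=N/(2m)$ and $\Phi_j(t)=\mathbb E_k[e^{-\xi\tau_t};I_t=j]$. By \eqref{eq:mixture}, $r_{kj}(x,y)\le\phi_k(v)\Phi_j(T)$.

For $j\ne k$, decomposing at the last jump gives
\[
\Phi_j(t)\le\int_0^te^{-\xi(t-s)}\sum_{l\ne j}\lambda_{lj}\Phi_l(s)\,ds .
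\]
Let $\bar\lambda=\max_j\sum_{l\ne j}\lambda_{lj}$. If $\lambda_{lj}>0$, then $\delta(k,l)\ge\delta(k,j)-1$. Induction on $p$ therefore shows that $\sup_t\Phi_j(t)\le(\bar\lambda/\xi)^p$ whenever $\delta(k,j)\ge p$. For a lower bound on $r_{kk}$, keep only the path without jumps. We obtain
\begin{equation}\label{eq:rows}
r_{kj}(x,y)\le CN^{-\delta(k,j)}\phi_k(y-x),\qquad r_{kk}(x,y)\ge\phi_k(y-x)/C\qquad(x\in V_k,\ y\in Y).
\end{equation}

\emph{Step 3: the mass across the cut.} Let $h_k(y)=\int_{V_k}\phi_k(y-x)\,dx$. For $k,j$ on opposite sides of the cut, \eqref{eq:source}, \eqref{eq:rows} and \eqref{eq:u} give
\begin{equation}\label{eq:cross}
\pi\bigl(I_0=k\mid Z_T=(y,j)\bigr)\le\frac{N^{u_k}\int_{V_k}r_{kj}(x,y)\,dx}{N^{u_j}\int_{V_j}r_{jj}(x,y)\,dx}\le CN^{-\gamma}\,\frac{h_k(y)}{h_j(y)}.
\end{equation}
Each $h_k$ is invariant under rotations of each block, and exchanging blocks $k$ and $j$ turns $h_k$ into $h_j$. Hence $h_k(y)=h_j(y)$ when $|y^1|=\dots=|y^m|=\varrho$. On $Y$ we have
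\[
|\nabla_{y^l}\log h_k|\le\frac{7\sqrt{d_0}}T=\frac{d_0}{4\varrho},
\]
and the same bound holds for $h_j$. Moving each $y^l$ radially to the sphere of radius $\varrho$, we find
\[
\frac{h_k(y)}{h_j(y)}\le\exp\Bigl(\frac{d_0}2\sum_{l=1}^m\bigl(1-|y^l|/\varrho\bigr)\Bigr)\le\prod_{l=1}^m\bigl(|y^l|/\varrho\bigr)^{-d_0/2}.
\]
Under the uniform law on $Y$, the variables $(|y^l|/\varrho)^{d_0}$ are independent and uniform on $[0,1]$. So the last product has mean $2^m$.

Integrating \eqref{eq:cross}, we see that Lemma~\ref{lem:cut} applies with $B_0=B_1=\R^d\times S$, $\varepsilon=CN^{-\gamma}$ and $\alpha\ge1/(2m)$. Part (a) gives $t_*\ge N^\gamma/C$. For large $N$, part (b) gives the second assertion. Indeed, $\tilde\mu$ has the same conditional laws $\hat\mu_j$ as $\mu$, and it has overlap $2/(3m)\ge1/A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Assumption~\ref{ass:class} holds with $m=2q+2$ and $A=2m$. Call the regimes $0$ and $q+1$ \emph{fast} and the others \emph{slow}. Let $\tau$ be the time spent in slow regimes, and let $\mathsf n_s$ be the centred Gaussian density with covariance $sI_d$. Then
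\[
r_{ij}(x,y)=\mathbb E_i[\mathsf n_{2T-\tau}(y-x);\,I_T=j].
\]
On the supports, $4d\le|y-x|^2\le16d$. For $T\le s\le2T$ this gives
\[
\frac N4\le\partial_s\log\mathsf n_s(y-x)=\frac{|y-x|^2-ds}{2s^2}\le8N .
\]
Thus $r_{ij}(x,y)/\mathsf n_{2T}(y-x)$ lies between the values of $\mathbb E_i[e^{-\xi\tau};I_T=j]$ at $\xi=8N$ and at $\xi=N/4$. We estimate this expectation for both values.

Write $i=o-k$ and $j=o'+l$, with $o,o'$ fast and $0\le k,l\le q$. This representation is unique. A path from $i$ to $j$ with $p+1\ge1$ visits to fast regimes has $k+l+pq$ visits to slow regimes, and $p$ is even exactly when $o=o'$. Omit the holding time of the last fast visit. Since the jumps form a Poisson process of rate one, the remaining holding times have density $e^{-T}$ on the set where their sum is at most $T$. So these paths contribute at most
\[
\xi^{-(k+l+pq)}\,T^p/p!\,.
\]
For $p\in\{0,1\}$ they contribute at least $N^{-(k+l+pq)}T^p/C$. To see this, restrict each slow holding time to $[0,1/(4mN)]$, so that $\tau\le1/(2N)\le T/2$. If $p=1$, also restrict the first fast holding time to $[0,T/2]$.

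Paths with no fast visit contribute at most $e^{-NT/4}$. This is at most $CTN^{-3q}$, because $NT\ge\max\{\sqrt N,1/T\}$. Put $\varepsilon_0=TN^{-q}$. Summing over $p$, we obtain, uniformly on the supports,
\begin{equation}\label{eq:cube}
r_{ij}(x,y)\asymp\mathsf n_{2T}(y-x)\,N^{-k-l}\times\begin{cases}1,&o=o',\\ \varepsilon_0,&o\ne o'.\end{cases}
\end{equation}

\emph{Lower bound.} The shift of all regimes by $q+1$ preserves $r$, $\rho$ and $\mu$. By uniqueness of the potentials, it multiplies $g$ by a positive constant. This constant is $1$, because the shift is an involution. By \eqref{eq:factor} and \eqref{eq:cube}, when $o\ne o'$,
\[
\pi^{\rho,\mu}(I_0=i,\,I_T=j)\le C\varepsilon_0\,\pi^{\rho,\mu}(I_0=i,\,I_T=j+q+1).
\]
Apply Lemma~\ref{lem:cut}(a) with $B_0=\R^d\times\{-q,\dots,0\}$, $B_1=\R^d\times\{0,\dots,q\}$ and $\alpha=1/4$. It gives $t_*\ge1/(C\varepsilon_0)$.

\emph{Upper bound.} Take $D_0=[0,1]^d$ and $D_1=[3,4]^d$. By \eqref{eq:cube}, $\kappa_{jj'}\kappa_{j'j}\le C\varepsilon_0^{-2}$ for all $j,j'$, since the powers of $N$ cancel. Hence $\Msw\le C/\varepsilon_0$. Lemma~\ref{lem:kernel} and $q\ge1$ give $M_0+M_1^2\le CN\le C/\varepsilon_0$. Theorem~\ref{thm:stab} with $\beta=1/m$ now gives $t_*\le C/\varepsilon_0$.

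Since $1/\varepsilon_0=d^q/T^{2q+1}$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nooverlap}]
The cross ratios of $r$ on the supports are at most $e^{4M_0}$. By Birkhoff's theorem \cite{Birkhoff,CGP}, integration against $r$ contracts the oscillation of the logarithm of a ratio by the factor $\tanh M_0$. With \eqref{eq:vn}, this gives $\theta_*\le\tanh M_0\le1-e^{-2M_0}$. The upper bound follows from Lemma~\ref{lem:kernel}.

For the example take $a_i=I_d$ and $b_i=0$, so that $r_{ij}(x,y)=\mathbb P_i(I_T=j)\,\mathsf n_T(y-x)$. Let $V=[1,2]^d$, and let $\bar\mu$ be uniform on $\J$. Let $\hat\mu_j$ be uniform on $V$ for one regime and on $-V$ for the others. Use \eqref{eq:source} with $F$ the Lebesgue measure on $(V\cup-V)\times\{1\}$. For $x,y\in V$,
\[
\frac{\mathsf n_T(y+x)}{\mathsf n_T(y-x)}=e^{-2\langle x,y\rangle/T}\le e^{-2d/T}.
\]
So Lemma~\ref{lem:cut}(a) applies with $B_0=B_1=V\times\I$, $\varepsilon=e^{-2d/T}$ and $\alpha\ge1/(2m)$.
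\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partial}]
By Lemma~\ref{lem:kernel} with $\J=\I$, each $\log r_{ij}$ is $C\sqrt N$-Lipschitz in $y$, and hence so is $\log\bar r_i$. Identity \eqref{eq:chain} and Lemma~\ref{lem:within} hold, with the same proofs, when there is a single terminal regime. Taking $\nu'=\mu_{\mathrm p}$ gives $\D\le CN\,H(\nu\mid\mu_{\mathrm p})$. Lemma~\ref{lem:rate} then gives $t_*\le CN$.

For the example take $a_i=I_d$ and $b_i=0$, so that $\bar r_i(x,y)=\mathsf n_T(y-x)$. Let $\ell=N^{-1/2}$ and consider the probability density
\[
p(t)=\frac{e^{|t|/\ell}}{2\ell N},\qquad|t|\le\ell\log(1+N).
\]
Its support lies in $[-1,1]$. Let $\mu_{\mathrm p}$ be the product of $p$ and the uniform law on $[0,1]^{d-1}$.

We check the Talagrand inequality. For every $b>0$, $\Ent_p(u^2)\le\int(u^2\log(u^2/b^2)-u^2+b^2)\,p$. Also $s^2\log s^2-s^2+1\le2(1-s)^2$ on $[0,1]$. Take $b=\sup|u|$. Since $\int1/p\le4$ over the support,
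\[
\Ent_p(u^2)\le2(\osc u)^2\le2\int\frac1p\cdot\int(u')^2p\le8\int(u')^2p .
\]
Thus $\mu_{\mathrm p}$ satisfies $T_2(8)$.

Use \eqref{eq:source} with the kernel $\bar r$ and with $F$ the Lebesgue measure on
\[
\{\sqrt d\le|x_1|\le2\sqrt d\}\times[0,1]^{d-1}\times\{1\}.
\]
Compare each $x$ with its reflection in the first coordinate. Given $X_T=y$, the probability that $x_1$ and $y_1$ have opposite signs is then at most $e^{-2\sqrt d|y_1|/T}=e^{-2|y_1|/\ell}$. The integral of this bound against $p$ is at most $1/N$. Apply Lemma~\ref{lem:cut}(a) with $B_0=\{x_1>0\}$, $B_1=\{y_1>0\}$, $\varepsilon=1/N$ and $\alpha=1/4$.
\end{proof}

\appendix
\section{Proof of the Estimates on the Reference Density}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Let $\mathsf p_t(i,j)=\mathbb P_i(I_t=j)$. Let $Q$ be the generator of the chain and $\Lambda$ its largest total jump rate. The series $\mathsf p_t=e^{-\Lambda t}\sum_nt^n(Q+\Lambda)^n/n!$ has nonnegative terms, and the first nonzero term of its $(i,j)$ entry has index $\delta(i,j)$. Hence
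\begin{equation}\label{eq:pt}
\mathsf p_t(i,j)\asymp t^{\delta(i,j)},\qquad0<t\le1 .
\end{equation}

Let $|x|,|y|\le A\sqrt d$ and $v=y-x$. Write $a_\vartheta=\sum_i\vartheta_ia_i$ and $b_\vartheta=\sum_i\vartheta_ib_i$. The vector $\chi=a_\vartheta^{-1}(v-Tb_\vartheta)$ satisfies $|\chi|\le3A^2\sqrt d$, and
\[
\log\phi_\vartheta(v)=-\frac12\log\det(2\pi Ta_\vartheta)-\frac{\langle\chi,a_\vartheta\chi\rangle}{2T},\qquad\nabla\log\phi_\vartheta(v)=-\frac\chi T .
\]
So $|\log\phi_\vartheta(v)|\le Cd/T$ and $|\nabla\log\phi_\vartheta(v)|\le C\sqrt N$, uniformly in $\vartheta$. With \eqref{eq:mixture}, \eqref{eq:pt} and the convexity of the ball, this gives the bounds on $M_0$ and $M_1$.

The derivative of $\log\phi_\vartheta(v)$ in a direction $\dot\vartheta$ is
\[
-\frac12\operatorname{tr}(a_\vartheta^{-1}a_{\dot\vartheta})+\langle b_{\dot\vartheta},\chi\rangle+\frac{\langle\chi,a_{\dot\vartheta}\chi\rangle}{2T}.
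\]
Its absolute value is at most $C(d/T)\|\dot\vartheta\|_1$.

Let $t=1/N$, so that $t\le T$. Let $\Theta'$ be the occupation vector of the path that follows $I$ until time $T-t$ and stays constant afterwards. Then $\|\Theta-\Theta'\|_1\le2t/T=2T/d$, and therefore $\phi_\Theta(v)\asymp\phi_{\Theta'}(v)$. By the Markov property at time $T-t$ and \eqref{eq:pt},
\[
r_{ij}(x,y)\asymp\sum_{l\in\I}\mathbb E_i\bigl[\phi_{\Theta'}(v);\,I_{T-t}=l\bigr]\,N^{-\delta(l,j)} .
\]
The expectations on the right do not depend on $j$. Since $\delta(l,k)\le\delta(l,j)+\delta(j,k)$, we conclude that $r_{ij}(x,y)\le CN^{\delta(j,k)}r_{ik}(x,y)$.
\end{proof}

\end{document}
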